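# Mean-square Analysis of the NLMS Algorithm by Difference Quotients

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the closed-form mean-square analysis of the normalized least mean squares (NLMS) algorithm for colored circular complex Gaussian inputs, due to Al-Naffouri, Moinuddin, and Ali. Every nonzero entry of the three moment matrices that govern the algorithm is read off from the values and difference quotients of one elementary function. This function, and the cumulative distribution function (CDF) of a ratio of diagonal quadratic forms, are obtained from one change of variables for a pair of exponential random variables. No transform, partial fraction expansion, or special function is used. The transient, steady-state, and tracking results follow, and two formulas of the original analysis are corrected.

## I. Introduction

The NLMS algorithm [1], [2] divides the least mean squares update by the energy of the regressor. This makes the filter insensitive to the input power, but it puts a random denominator into every moment needed for its analysis. For independent regressors, the mean-square behavior is determined by three such moment matrices, $\mathbf A$, $\mathbf B$, and $\mathbf C$ [3].

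Al-Naffouri, Moinuddin, and Ali [4] evaluated these matrices for colored circular Gaussian inputs, extending the first-moment computation of [5]. They obtain the CDF of a ratio of quadratic forms by complex integration. They then compute the moments of four families of auxiliary variables, one of which requires incomplete gamma and hypergeometric functions. This approach is reviewed in [6], and related closed forms appear in [7], [8]. The shortest earlier route known to us uses the Laplace transform of the regressor energy to reduce each moment to a one-dimensional integral. Such integrals go back, for the NLMS algorithm, to Bershad [9]; see [10, Prop. 3] for the real-valued forms. For complex inputs, this route leaves four families of rational integrals with repeated poles. The CDF is found separately, by partial fractions and transform inversion [11, Sec. IV-B].

In this work only one moment is actually evaluated. We append an independent tap of variance $z$ to the regressor and let $g(z)$ be the mean reciprocal energy of the longer vector. Then $\mathbf A$ consists of values of $g$, while $\mathbf B$ and $\mathbf C$ consist of its difference quotients. The identity that proves this also evaluates $g$ and yields the CDF.

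The ingredients are classical, and the contribution is the way they are combined. Lemma 1 is a form of the two-node Hermite–Genocchi formula, and the relation between $\mathbf A$ and $\mathbf B$ is an instance of the Euler–Poisson equations for Dirichlet averages [12]. Lemma 2 is the familiar law of a sum of exponential variables [13, Ch. I], and the CDF is equivalent to the simplex formula of [14]. These references are given for credit only, since everything we use from them is proved below. We did not have the full texts of [7]–[9], so we claim no priority for individual formulas.

Section II sets up the model and lists the performance measures. Section III states the theorem and the identity behind it, and Section IV proves the theorem. Section V checks an example and compares the proofs. Section VI concludes.

## II. Performance Analysis of the NLMS Algorithm

### A. System Model

We use the model of [4]. The data are $d_i=\mathbf u_i\mathbf w_i^o+v_i$, where $\mathbf w_i^o=\mathbf w_{i-1}^o+\mathbf q_i$ and $\mathbf w^o_{-1}$ is fixed. The filter starts at $\mathbf w_{-1}=\mathbf 0$ and follows

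$$
\mathbf w_i=\mathbf w_{i-1}+\mu\frac{\mathbf u_i^*}{\|\mathbf u_i\|^2}\,(d_i-\mathbf u_i\mathbf w_{i-1}),\qquad i\ge 0. \tag{1}
$$

The sequences $\{\mathbf u_i\}$, $\{v_i\}$, and $\{\mathbf q_i\}$ are i.i.d. and mutually independent. The noise $v_i$ has mean zero and variance $\sigma_v^2$, and $\mathbf q_i\sim\mathcal{CN}(\mathbf 0,\mathbf R_q)$. In the eigenbasis of the input covariance, the row vector $\mathbf u_i$ is $\mathcal{CN}(\mathbf 0,\boldsymbol\Lambda)$ with $\boldsymbol\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_M)$.

We take $M\ge2$, because $\mathbf C$ is infinite for $M=1$. The $\lambda_k$ are positive and distinct, as the formulas of [4] require. Section IV-D removes distinctness.

### B. Mean Square Performance

Dropping the time index, define

$$
\mathbf A=2E\!\left[\frac{\mathbf u^*\mathbf u}{\|\mathbf u\|^2}\right],\qquad
\mathbf B(k,l)=E\!\left[\frac{|u(k)|^2|u(l)|^2}{\|\mathbf u\|^4}\right],\qquad
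\mathbf C=E\!\left[\frac{\mathbf u^*\mathbf u}{\|\mathbf u\|^4}\right], \tag{2}
$$

and $\mathbf F=\mathbf I-\mu\mathbf A+\mu^2\mathbf B$. Write $\tilde{\mathbf w}_i=\mathbf w_i^o-\mathbf w_i$ and $\|\mathbf x\|^2_{\boldsymbol\sigma}=\sum_k\sigma_k|x(k)|^2$. The variance relation of [3], [4] is

$$
E\|\tilde{\mathbf w}_i\|^2_{\boldsymbol\sigma}=E\|\tilde{\mathbf w}_{i-1}\|^2_{\mathbf F\boldsymbol\sigma}+\boldsymbol\eta^T\boldsymbol\sigma,\qquad
\boldsymbol\eta=\mu^2\sigma_v^2\operatorname{diag}(\mathbf C)+\mathbf F\operatorname{diag}(\mathbf R_q), \tag{3}
$$

where $\mathbf R_q$ is expressed in the same eigenbasis. Table I lists its consequences. For completeness, both (3) and Table I are derived in Appendix A.

**Table I.** Performance measures. The choice $\boldsymbol\sigma=(\lambda_1,\dots,\lambda_M)^T$ gives the excess mean-square error, and $\boldsymbol\sigma=\mathbf 1$ gives the mean-square deviation.

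| Measure | Result |
|---|---|
| Learning curve | $E\Vert\tilde{\mathbf w}_i\Vert^2_{\boldsymbol\sigma}=\Vert\mathbf w^o_{-1}\Vert^2_{\mathbf F^{i+1}\boldsymbol\sigma}+\boldsymbol\eta^T(\mathbf I+\mathbf F+\dots+\mathbf F^i)\boldsymbol\sigma$ |
| Mean stability | $0<\mu<2/\lambda_{\max}(\tfrac12\mathbf A)$ |
| Mean-square stability | $0<\mu<1/\lambda_{\max}(\mathbf A^{-1}\mathbf B)=2$ |
| Steady state ($\mathbf R_q=\mathbf 0$) and tracking | $\lim_i E\Vert\tilde{\mathbf w}_i\Vert^2_{\boldsymbol\sigma}=\boldsymbol\eta^T(\mathbf I-\mathbf F)^{-1}\boldsymbol\sigma$ |

## III. Methodology

It remains to evaluate (2). For $a,b>0$ let $\ell(a,b)=\ln(a/b)/(a-b)$, with $\ell(a,a)=1/a$. For $z>0$ define the smooth function

$$
g(z)=\sum_{j=1}^M p_j\,\ell(\lambda_j,z),\qquad p_j=\frac{\lambda_j^{M-1}}{\prod_{m\ne j}(\lambda_j-\lambda_m)}, \tag{4}
$$

and put $g_k=g(\lambda_k)$. The following is the main result of [4], with the corrections explained in Section IV-C.

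**Theorem 1.**

*(a) Let $\boldsymbol\phi$ be uniform on the unit sphere of $\mathbb C^M$. Let $\mathbf D_1=\operatorname{diag}(\alpha_j)$ be real and let $\mathbf D_2=\operatorname{diag}(\beta_j)$ be positive definite. For every $x$ at which the numbers $c_j=\beta_jx-\alpha_j$ are distinct,*

$$
\Pr\left\{\frac{\boldsymbol\phi^*\mathbf D_1\boldsymbol\phi}{\boldsymbol\phi^*\mathbf D_2\boldsymbol\phi}\le x\right\}=\sum_{j:\,c_j\ge0}\frac{c_j^{M-1}}{\prod_{m\ne j}(c_j-c_m)}. \tag{5}
$$

*(b) The matrices $\mathbf A$ and $\mathbf C$ are diagonal, and for $k\neq l$,*

$$
\mathbf A(k,k)=2\lambda_kg_k,\qquad \mathbf C(k,k)=\frac{1}{M-1}\sum_{j=1}^Mg_j-g_k, \tag{6}
$$

$$
\mathbf B(k,l)=\lambda_k\lambda_l\,\frac{g_l-g_k}{\lambda_k-\lambda_l},\qquad \mathbf B(k,k)=-2\lambda_k^2\,g'(\lambda_k). \tag{7}
$$

*Consequently, every entry of Table I is in closed form.*

For $\mathbf D_2=\boldsymbol\Lambda$, formula (5) contains [4, eqs. (22), (24)]. It then omits only finitely many $x$, and at those points the CDF is determined by right continuity.

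The variables $X_k=|u(k)|^2/\lambda_k$ are independent unit exponentials, and

$$
Q=\|\mathbf u\|^2=\sum_k\lambda_kX_k .
$$

Let $Y$ and $Y'$ be two further independent unit exponentials. All test functions $h$ below are Borel. The proof rests on one identity.

**Lemma 1.** *If $a\ne b$ are real and $h$ is bounded or nonnegative, then*

$$
(a-b)\,E[h(aY+bY')]=E\int_{bY}^{aY}h(t)\,dt. \tag{8}
$$

*Proof.* In the coordinates $s=Y+Y'$ and $y=Y$, the joint density is $e^{-s}$ on $0<y<s$. Hence

$$
E[h(aY+bY')]=\int_0^\infty e^{-s}\int_0^s h\big(bs+(a-b)y\big)\,dy\,ds .
$$

Substitute $t=bs+(a-b)y$ in the inner integral. ∎

We also use the textbook fact that sums of two and three unit exponentials have the densities $xe^{-x}$ and $x^2e^{-x}/2$. Applied to $X_k$ with the other variables held fixed, it gives, for $h\ge0$,

$$
E[X_kh(Q)]=E[h(Q+\lambda_kY)],\qquad E[X_k^2h(Q)]=2E[h(Q+\lambda_kY+\lambda_kY')]. \tag{9}
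$$

Thus a factor $X_k$ in a numerator can be traded for an extra tap of variance $\lambda_k$.

## IV. Evaluation of the CDF and Moments

### A. The CDF

**Lemma 2.** *Let $c_1,\dots,c_n$ be distinct real numbers and let $\pi_j=\prod_{m\ne j}(c_j-c_m)$. Then*

$$
E\Big[h\Big(\sum_{j=1}^nc_jX_j\Big)\Big]=\sum_{j=1}^n\frac{c_j^{\,n-1}}{\pi_j}\,E[h(c_jY)] \tag{10}
$$

*for bounded $h$, and for nonnegative $h$ whenever the expectations on the right are finite.*

*Proof.* Let $h$ be bounded. Lemma 1 with $b=0$ gives $E\int_0^{aY}h=aE[h(aY)]$, which is also true for $a=0$. Splitting the integral in (8) at zero therefore gives

$$
(a-b)E[h(aY+bY')]=aE[h(aY)]-bE[h(bY)].
$$

We use induction on $n$. The case $n=1$ is trivial, with $0^0=1$. For $n\ge2$, let $S=\sum_jc_jX_j$ and $S_m=S-c_mX_m$. Conditioning on $X_3,\dots,X_n$, the last display yields

$$
(c_1-c_2)E[h(S)]=c_1E[h(S_2)]-c_2E[h(S_1)].
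$$

By the induction hypothesis, the coefficient of $E[h(c_jY)]$ in $E[h(S_m)]$ is $c_j^{\,n-2}(c_j-c_m)/\pi_j$, which is zero for $j=m$. Now (10) follows from

$$
c_1(c_j-c_2)-c_2(c_j-c_1)=(c_1-c_2)c_j .
$$

For nonnegative $h$, apply (10) to $\min(h,N)$ and let $N\to\infty$. ∎

*Proof of Theorem 1(a).* Realize $\boldsymbol\phi$ as a normalized white Gaussian vector, so that $|\phi(j)|^2=X_j/\sum_mX_m$. The event in (5) is then $\{\sum_jc_jX_j\ge0\}$. Apply Lemma 2 to the indicator function of $[0,\infty)$. ∎

### B. The Moment Matrices

*Proof of Theorem 1(b).* For $z,a,b\ge0$ put

$$
G(z)=E\Big[\frac1{Q+zY}\Big],\qquad H(a,b)=E\Big[\frac1{(Q+aY+bY')^2}\Big].
$$

*Step 1: evaluation of $G$.* Lemma 1 with $h(t)=1/t$ on $t>0$ gives

$$
E\Big[\frac1{aY+bY'}\Big]=\ell(a,b),\qquad a,b>0,\ a\ne b .
$$

The same holds for $a=b$, since $Y+Y'$ has density $xe^{-x}$. In particular, $G(0)\le\ell(\lambda_1,\lambda_2)<\infty$. Lemma 2, with $c_j=\lambda_j$ and $h(t)=E[1/(t+zY)]$ on $t>0$, now gives

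$$
G(z)=g(z),\qquad z>0. \tag{11}
$$

*Step 2: $H$ is a difference quotient of $G$.* Conditionally on $Q$, apply Lemma 1 with $h(t)=(Q+t)^{-2}$ on $t\ge0$. This gives the first of the formulas

$$
H(a,b)=\frac{G(b)-G(a)}{a-b}\quad(a\ne b),\qquad H(a,a)=-g'(a)\quad(a>0). \tag{12}
$$

The second follows by monotone convergence as $b\downarrow a$.

*Step 3: the entries.* The off-diagonal entries of $\mathbf A$ and $\mathbf C$ are integrable, since their integrands are bounded by $2$ and $1/Q$. They vanish by the symmetry $u(k)\to-u(k)$. For the other entries, use (9), applied to $X_k$ and then to $X_l$ when $k\ne l$:

$$
\begin{aligned}
\mathbf A(k,k)&=2\lambda_kE[X_k/Q]&&=2\lambda_kG(\lambda_k),\\
\mathbf B(k,l)&=\lambda_k\lambda_lE[X_kX_l/Q^2]&&=\lambda_k\lambda_lH(\lambda_k,\lambda_l),\\
\mathbf B(k,k)&=\lambda_k^2E[X_k^2/Q^2]&&=2\lambda_k^2H(\lambda_k,\lambda_k),\\
\mathbf C(k,k)&=\lambda_kE[X_k/Q^2]&&=\lambda_kH(\lambda_k,0).
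\end{aligned}
$$

By (11) and (12), the first three lines are the asserted formulas, and the last reads $\mathbf C(k,k)=G(0)-g_k$. Finally, $\operatorname{Tr}\mathbf C=E[1/Q]=G(0)$. Summing over $k$ thus gives $(M-1)G(0)=\sum_kg_k$, which completes (6). ∎

The proof of Theorem 1 is now complete. Each row of $\mathbf B$ sums to $\frac12\mathbf A(k,k)$ by (2), so we also have $\mathbf B(k,k)=\lambda_kg_k-\sum_{l\ne k}\mathbf B(k,l)$. Hence all three matrices follow from $g_1,\dots,g_M$ and the eigenvalues by arithmetic alone.

### C. The Auxiliary Variables of [4]

The analysis in [4] passes through the variables

$$
s_k=\frac{X_k}{Q},\qquad s_{kl}=\frac{\lambda_kX_k+\lambda_lX_l}{\sqrt{\lambda_k\lambda_l}\,Q},\qquad r=\frac1Q,\qquad z_k=\frac{X_k+1}{Q}.
$$

Our proof does not need them, but their moments are easily recovered. Writing out $E[s_k]=g(\lambda_k)$ and $E[s_k^2]=-2g'(\lambda_k)$, with $\partial_z\ell(a,z)|_{z=a}=-1/(2a^2)$, gives

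$$
E[s_k]=\frac{p_k}{\lambda_k}+\sum_{j\ne k}p_j\frac{\ln(\lambda_j/\lambda_k)}{\lambda_j-\lambda_k},
$$

$$
E[s_k^2]=\frac{p_k}{\lambda_k^2}+2\sum_{j\ne k}p_j\left[\frac1{\lambda_k(\lambda_j-\lambda_k)}-\frac{\ln(\lambda_j/\lambda_k)}{(\lambda_j-\lambda_k)^2}\right].
$$

These are [4, eqs. (28), (31)]. Lemma 2 gives $\Pr\{r\le x\}=\sum_jp_je^{-1/(\lambda_jx)}$ for $x>0$, which is [4, eq. (36)]. Expanding the squares gives

$$
E[s_{kl}^2]=\frac{\mathbf B(k,k)+2\mathbf B(k,l)+\mathbf B(l,l)}{\lambda_k\lambda_l},\qquad
E[z_k^2]=\frac{\mathbf B(k,k)}{\lambda_k^2}+\frac{2\mathbf C(k,k)}{\lambda_k}+E[r^2]. \tag{13}
$$

Comparing $Q$ with $\sum_kX_k$ shows that $E[r^2]$ is finite exactly when $M\ge3$. In that case, (9) and Lemma 1 with $a=\lambda_k$, $b=0$, and $h(t)=(Q+t)^{-3}$ give

$$
2\lambda_kE[X_k/Q^3]=E[r^2]-\mathbf C(k,k)/\lambda_k .
$$

The left sides sum to $2E[r^2]$, so

$$
E[r^2]=\frac1{M-2}\sum_k\frac{\mathbf C(k,k)}{\lambda_k}. \tag{14}
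$$

Together, (13) and (14) give an elementary expression for the moment written with hypergeometric functions in [4, eq. (45)].

Two formulas of [4] are incorrect as printed and should be replaced by (13) and (14).

- For $M=2$, [4, eq. (35)] gives $E[s_{kl}^2]=p_k/(\lambda_1\lambda_2)$, where $p_k\neq1$. However, $s_{kl}$ is then the constant $(\lambda_1\lambda_2)^{-1/2}$.
- The right side of [4, eq. (38)] is $\sum_jp_j=1$ for every $\boldsymbol\Lambda$. However, $E[r^2]$ is divided by $t^2$ when $\boldsymbol\Lambda$ is multiplied by $t$.

### D. Repeated Eigenvalues

Formula (4) is the divided difference of the smooth function $x\mapsto x^{M-1}\ell(x,z)$ at the nodes $\lambda_1,\dots,\lambda_M$. In this form it is defined for repeated nodes and is continuous in them. The expectation $G(z)$ is also continuous in $\boldsymbol\Lambda$, because its integrand is locally dominated by a multiple of $1/(X_1+X_2)$. Hence (11) holds for all positive eigenvalues.

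Steps 2 and 3 do not use distinctness. Theorem 1(b) therefore remains valid, with the quotient in (7) read as $-g'(\lambda_k)$ when $\lambda_k=\lambda_l$.

## V. Verification and Comparison

Take $M=2$ and $(\lambda_1,\lambda_2)=(2,1)$. Then $(p_1,p_2)=(2,-1)$, $g_1=1-\ln2$, and $g_2=2\ln2-1$. The moments can also be computed directly. Indeed, $X_1/(X_1+X_2)$ is uniform on $[0,1]$ and independent of $X_1+X_2$, and $E[1/(X_1+X_2)]=1$. Table II shows that the two computations agree.

**Table II.** An exact check of Theorem 1(b).

| Entry | Direct integral | Value of the integral and of (6), (7) |
|---|---|---|
| $\mathbf A(1,1)$ | $4\int_0^1 t(1+t)^{-1}dt$ | $4-4\ln2$ |
| $\mathbf B(1,2)$ | $2\int_0^1 t(1-t)(1+t)^{-2}dt$ | $6\ln2-4$ |
| $\mathbf B(1,1)$ | $4\int_0^1 t^2(1+t)^{-2}dt$ | $6-8\ln2$ |
| $\mathbf C(1,1)$ | $2\int_0^1 t(1+t)^{-2}dt$ | $2\ln2-1$ |

For comparison, the transform route starts from $L(t)=E[e^{-tQ}]=\prod_j(1+\lambda_jt)^{-1}$. It obtains $\mathbf A(k,k)$, $\mathbf C(k,k)$, $\mathbf B(k,l)$, and $\mathbf B(k,k)$, up to constant factors, by integrating

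$$
\frac{L(t)}{1+\lambda_kt},\qquad\frac{tL(t)}{1+\lambda_kt},\qquad\frac{tL(t)}{(1+\lambda_kt)(1+\lambda_lt)},\qquad\frac{tL(t)}{(1+\lambda_kt)^2}
$$

over $(0,\infty)$. The first two integrands have a double pole, the third has two double poles, and the fourth has a triple pole. The CDF needs a transform inversion in addition.

The two routes are linked by $g(z)=\int_0^\infty L(t)(1+zt)^{-1}dt$, but Section IV never needs this representation. There, the four evaluations are replaced by the single formula (11) and its difference quotients. The only integrals computed for Theorem 1 are those of $1/t$ and $1/t^2$, and the CDF comes from the same lemma as (11).

## VI. Conclusion

For colored circular Gaussian inputs, the mean-square behavior of the NLMS algorithm is determined by the values of the function (4) at the input eigenvalues. One change of variables evaluates this function, turns the higher moments into its difference quotients, and gives the CDF of a ratio of diagonal quadratic forms. This proves the closed-form analysis of [4] under the same assumptions, corrects two of its formulas, and extends the moment formulas to repeated eigenvalues.

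## Appendix A: The Variance Relation and Table I

The argument is the standard one of [1], [3]. With $\mathbf P_i=\mathbf u_i^*\mathbf u_i/\|\mathbf u_i\|^2$, recursion (1) becomes

$$
\tilde{\mathbf w}_i=(\mathbf I-\mu\mathbf P_i)(\tilde{\mathbf w}_{i-1}+\mathbf q_i)-\mu v_i\frac{\mathbf u_i^*}{\|\mathbf u_i\|^2}. \tag{15}
$$

All terms are square integrable because $E[1/Q]<\infty$. The quantities $\tilde{\mathbf w}_{i-1}$, $\mathbf q_i$, $v_i$, and $\mathbf u_i$ are independent, and $\mathbf q_i$ and $v_i$ have mean zero. The cross terms in $E\|\tilde{\mathbf w}_i\|^2_{\boldsymbol\sigma}$ therefore vanish.

Let $\boldsymbol\Sigma=\operatorname{diag}(\boldsymbol\sigma)$. The matrix $E[(\mathbf I-\mu\mathbf P_i)\boldsymbol\Sigma(\mathbf I-\mu\mathbf P_i)]$ is diagonal by the symmetry $u(k)\to-u(k)$, and its $k$th diagonal entry is

$$
\sigma_k-\mu\mathbf A(k,k)\sigma_k+\mu^2\sum_l\mathbf B(k,l)\sigma_l=(\mathbf F\boldsymbol\sigma)_k .
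$$

The noise term contributes $\mu^2\sigma_v^2\sum_k\mathbf C(k,k)\sigma_k$. Since $\mathbf F$ is symmetric, this proves (3). Iterating (3) gives the learning curve.

Taking means in (15) gives $E[\tilde{\mathbf w}_i]=(\mathbf I-\frac\mu2\mathbf A)E[\tilde{\mathbf w}_{i-1}]$. Since $\mathbf A$ is diagonal with positive diagonal entries, the mean stability condition follows.

The entries of $\mathbf F$ are nonnegative, because $\mathbf F(k,k)=E[(1-\mu\mathbf P_i(k,k))^2]$ and $\mathbf B(k,l)\ge0$. Its $k$th row sums to $1-\frac12\mu(2-\mu)\mathbf A(k,k)$. The spectral radius of a nonnegative matrix lies between its smallest and largest row sums. Hence $\mathbf F$ is stable exactly when $0<\mu<2$.

Likewise, $\mathbf A^{-1}\mathbf B$ is nonnegative and all its rows sum to $\frac12$, so $\lambda_{\max}(\mathbf A^{-1}\mathbf B)=\frac12$. For $0<\mu<2$, letting $i\to\infty$ in the learning curve gives the last row of Table I.
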